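# Regularized optimal transport as a circuit: P-completeness of Sinkhorn scaling and exponential oscillation of the entropic path

Claude

*Autonomous unpublished manuscript*

Research Report

# 1 Reading guide

Proximal Sinkhorn and $\epsilon$-scaling solve a transport problem by following its entropic solutions as the regularization decreases. Ortiz de Haro [15] proposed to explain their success by showing that this path is simple: entries change direction at most once, small entries stay small, and every warm-started subproblem is easy.

This report shows that all three statements fail. The main finding is that regularized transport can evaluate arbitrary circuits. In particular, **computing the Sinkhorn scaling factors is P-complete**, even for zero-one matrices and for point clouds in $\mathbb R^3$.

The rest of the document has five parts:

- Section 2: the transport problem and our notation.
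- Section 3: the questions left open in [15], earlier work, and two elementary stability estimates.
- Section 4: the circuit construction. It gives P-completeness (Theorems 4.4 and 4.6), hardness of one warm-started $\epsilon$-scaling step (Corollary 4.5), and entries that oscillate $2^{\Omega(n)}$ times (Theorems 4.7 and 4.9).
- Section 5: what remains true for uniform marginals. The threshold below which an entry never recovers is $e^{-\Theta(n)}$ (Theorem 5.1). The worst-case size of the $t$-th proximal step is $\min\{t,1+n/t\}$, up to a logarithmic factor (Theorem 5.2).
- Section 6: a conclusion, with the limits of these results.

# 2 Introduction

Let $C\in\mathbb R^{n\times n}$ be a cost matrix and let $m\in\mathbb R^n_{>0}$ be a vector of masses. In all our instances both marginals equal $m$, and we call the pair (row $i$, column $i$) the *point* $i$. Optimal transport minimizes $\langle C,P\rangle$ over

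$$\mathcal U(m)=\{P\in\mathbb R_+^{n\times n}: P\mathbf 1=m,\ P^T\mathbf 1=m\}.$$

We do not normalize the total mass, since doing so only rescales the plans. *Uniform marginals* means $m=\mathbf 1$, so that plans are doubly stochastic.

We write $\operatorname{osc}(x)=\max_i x_i-\min_i x_i$, and $\operatorname{osc}(a,b)$ for the oscillation of the concatenation of two vectors. For index sets $I,J$ we write $P(I,J)=\sum_{i\in I,j\in J}P_{ij}$.

A main attraction of entropic regularization is that Sinkhorn iterations run well in parallel [5]. The class NC formalizes fast parallel computation: polylogarithmic time on polynomially many processors. A problem is P-complete if it is solvable in polynomial time and every polynomial-time problem reduces to it in logarithmic space. Such a problem is not in NC unless $\mathrm P=\mathrm{NC}$.

# 3 Regularized optimal transport

## 3.1 Potentials and matrix scaling

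Let $t>0$ be the inverse of the regularization parameter. The *entropic path* is

$$P(t)=\arg\min_{P\in\mathcal U(m)}\ \langle C,P\rangle+\frac1t\sum_{ij}P_{ij}\ln P_{ij}.$$

It has the form

$$P_{ij}(t)=e^{t(\alpha_i+\beta_j-C_{ij})}=U_iK_{ij}V_j,\qquad K_{ij}=e^{-tC_{ij}}. \tag{3.1}$$

The *potentials* $\alpha(t),\beta(t)$ are unique up to adding a constant to one and subtracting it from the other. Sinkhorn's algorithm converges to the *scaling factors* $U=e^{t\alpha}$ and $V=e^{t\beta}$. The potentials give the gradient of the regularized cost with respect to the marginals, and they determine where a new source point is sent.

For uniform marginals and costs in $[0,1]$, the equation $U_i=1/\sum_jK_{ij}V_j$ gives $\operatorname{osc}(\alpha)\le1$. The same holds for $\beta$.

## 3.2 Proximal formulation

An exact proximal step of unit size computes $P(t+1)$ by scaling the matrix with entries $P_{ij}(t)e^{-C_{ij}}$. In $\epsilon$-scaling one typically goes from $t$ to $2t$ instead.

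For uniform marginals, the analysis of [6], which refines [2], bounds the number of Sinkhorn iterations in a proximal step by $O(1+R_t/\rho)$. Here $\rho$ is the marginal error and

$$R_t=\operatorname{osc}\big((t+1)\alpha(t+1)-t\alpha(t)\big). \tag{3.2}$$

Three statements are left open in [15].

1. *Unimodality* (its Section 4.7). Each $P_{ij}(t)$ is monotone, or increases and then decreases. This is proved there for optimization over the simplex.
2. *No return* (its Assumption 4.12). An entry that falls below an inverse polynomial threshold stays below it.
3. *Easy subproblems* (its Lemma 4.11, given the previous assumption). For bounded costs, $R_t$ is at most logarithmic, uniformly in $t$.

## 3.3 Earlier work

**The end of the path.** Cominetti and San Martín [4] show that $P(t)$ converges to the optimal plan of maximum entropy and that the potentials converge. Weed [22] gives explicit rates for the cost. For uniform marginals, Schmitzer [17] bounds the movement of the potentials after time $t$ by $O(n\log n/t)$. Theorem 5.1 improves this to the sharp order $n/t$. More recently, Wang [21] described Sinkhorn's dynamics for small regularization, and Gwóźdź [10] showed that the path need not converge on infinite spaces.

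**The shape of other paths.** The support of quadratically regularized transport need not be monotone [9]. Exponentially complex paths are known for the Lasso [13] and for the logarithmic barrier on general linear programs [1].

**Complexity.** Matrix scaling to marginal error $\rho$ takes time polynomial in the input size and in $\log(1/\rho)$ [11, 3]. Unregularized assignment with polynomially bounded integer costs is in randomized NC [14]. Maximum flow is P-complete, by a reduction that uses exponentially large capacities [8]. Our P-completeness results use only polynomially bounded data. We know of no earlier P-hardness result for matrix scaling.

**Borrowed ideas.** We use the max-balanced graphs of Schneider and Schneider [18]. Our gate is the midrange rule of Richman games [12]. Creating oscillations by composing tent maps is a familiar device; see [20].

## 3.4 Cuts

Given $a,b\in\mathbb R^n$ and a threshold $\theta$, let $I=\{i:a_i\le\theta\}$ and $J=\{j:b_j\le\theta\}$. Every matrix $Q$ satisfies

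$$Q(I,J^c)-Q(I^c,J)=\sum_{i\in I}(Q\mathbf 1)_i-\sum_{j\in J}(Q^T\mathbf 1)_j. \tag{3.3}$$

A *gap* is an open interval between consecutive distinct values among the $2n$ numbers $a_i,b_j$. If $\theta$ lies in a gap of length $g$, then $a_i-b_j\le-g$ on $I\times J^c$ and $a_i-b_j\ge g$ on $I^c\times J$. We say that these entries *cross* the gap. A set of entries is *connected* if it forms a connected bipartite graph on all rows and columns.

**Lemma 3.1.**

*(a) Let $Q\ge0$ be a matrix whose entries of size at least $p>0$ are connected. Suppose the marginals of $(Q_{ij}e^{a_i-b_j})$ and of $Q$ differ by $\rho\le p/2$ in total $\ell_1$ norm. Then $\operatorname{osc}(a,b)\le4n\rho/p$.*

*(b) Let $Q$ be doubly stochastic with connected support, and let $B\ge0$ have the same support. Then $B$ has a doubly stochastic scaling $(B_{ij}e^{a_i-b_j})$, and*

$$\operatorname{osc}(a,b)\le\sum_{Q_{ij}>0}|\ln(B_{ij}/Q_{ij})|.$$

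*Proof:* (a) Take a gap of length $g$. The change in each crossing entry lowers the left side of (3.3), and some crossing entry is at least $p$. Hence $p(1-e^{-g})\le\rho$, which gives $g\le2\rho/p$. There are fewer than $2n$ gaps.

(b) Every nonnegative matrix with the same support as a doubly stochastic matrix has a doubly stochastic scaling [19]. We may therefore change one entry at a time and add the bounds. Suppose entry $(i,j)$ is multiplied by $e^\delta$, and consider any gap. If $(i,j)$ does not cross it, or if it crosses and $|a_i-b_j|>|\delta|$, then the left side of (3.3) strictly decreases. This is impossible. So $(i,j)$ crosses every gap, and $\operatorname{osc}(a,b)\le|\delta|$. □

# 4 Regularized optimal transport as a circuit

## 4.1 Motivation and construction

Suppose nearly all mass stays on the diagonal. The remaining mass forms a circulation, since each point must receive as much as it sends. Now attach a new point through flows much weaker than the existing ones. The old potentials barely move. The new potential must equate the largest incoming flow with the largest outgoing flow, so it becomes a function of the old potentials. We use this function as a gate.

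A *circuit* has gates $1,\dots,s$, each with a penalty $\pi_z\ge0$. Each gate $z\ge2$ has a set $\operatorname{In}(z)$ of one to three earlier gates, and an offset $E_{zy}$ for each $y\in\operatorname{In}(z)$. The values of the gates are $\zeta_1=0$ and

$$\zeta_z=\frac12\Big(\max_{y\in\operatorname{In}(z)}(\zeta_y+E_{zy}-\pi_y)+\min_{y\in\operatorname{In}(z)}(\zeta_y+E_{zy}+\pi_y)\Big). \tag{4.1}$$

When its inputs have no penalty, a gate computes the *midrange* $\operatorname{mid}\{\zeta_y+E_{zy}\}$, the average of the largest and smallest of these numbers. A gate with one input makes a shifted copy. A circuit is *small* if all values, offsets and penalties have absolute value at most $1/100$.

## 4.2 Analysis overview

The analysis has three components.

- The potentials lie within $n\ln n/t$ of any solution of a combinatorial balance condition (Section 4.3).
- Every small circuit yields a transport problem in which the values of the gates solve that condition (Section 4.4).
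- Particular circuits evaluate Boolean circuits (Sections 4.5 and 4.6), or measure $t$ and fold it repeatedly (Section 4.7).

## 4.3 Relating the potentials to balanced slacks

For a transport problem, define

$$\tilde C_{ij}=C_{ij}-\frac{C_{ii}+C_{jj}}2,\qquad \pi_i=\frac{\ln(1/m_i)}{2t},\qquad \gamma_i=\frac{C_{ii}}2-\pi_i,\qquad x=\frac{\alpha-\beta}2.$$

Then (3.1) becomes

$$P_{ij}=\sqrt{P_{ii}P_{jj}}\ e^{t(x_i-x_j-\tilde C_{ij})}. \tag{4.2}$$

Given $\xi\in\mathbb R^n$, the *slack* of the arc $(i,j)$, $i\ne j$, is

$$\sigma_{ij}=\tilde C_{ij}+\pi_i+\pi_j-\xi_i+\xi_j.$$

We call $\xi$ *balanced* if, for every arc $(i,j)$, some path from $j$ to $i$ uses only arcs of slack at most $\sigma_{ij}$. In that case, for every nonempty proper set of points, the least slack of a leaving arc equals the least slack of an entering arc.

**Lemma 4.1.** *Assume $n\ge2$, $t\ge10\ln n$, $\tilde C_{ij}\ge1/2$ for $i\ne j$, and $0\le\pi_i\le1/100$. Then*

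$$\sum_{j\ne i}P_{ij}\le n^2e^{-t/2}\le m_i/2.$$

*If $\xi$ is balanced, each of the vectors $x-\xi$, $\alpha-\xi-\gamma$ and $\beta+\xi-\gamma$ has oscillation at most $n\ln n/t$.*

*Proof:* The off-diagonal part of $P$ is a circulation, so it is a sum of at most $n^2$ weighted simple cycles. By (4.2) and $P_{ii}\le1$, the geometric mean of the entries along any cycle is at most $e^{-t/2}$. This bounds the weight of each cycle and proves the first inequality. The second follows from $m_i\ge e^{-t/50}$.

Put $d=x-\xi$. Since $m_i/2\le P_{ii}\le m_i$, equation (4.2) gives

$$P_{ij}=\kappa_{ij}\,e^{-t\sigma_{ij}}e^{t(d_i-d_j)},\qquad \kappa_{ij}\in[1/2,1].$$

Consider two consecutive values of $d$ at distance $g$, and let $S$ be the set of points on the upper side. Let $\lambda$ be the least slack leaving $S$, which is also the least slack entering $S$. Then

$$\tfrac12e^{-t\lambda+tg}\le P(S,S^c)=P(S^c,S)\le\tfrac{n^2}4e^{-t\lambda-tg}.$$

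Thus $g\le\ln n/t$, and $\operatorname{osc}(d)\le(n-1)\ln n/t$. Finally, $\alpha_i-x_i-\gamma_i$ and $\beta_i+x_i-\gamma_i$ both equal $\ln(P_{ii}/m_i)/(2t)$, which lies in $[-\ln2/(2t),0]$. □

## 4.4 From a circuit to a transport problem

**Lemma 4.2.** *Every small circuit with $s\ge2$ gates has two realizations:*

*(i) a cost matrix with $n=s$;*

*(ii) two clouds of $n=O(s^3)$ points in $\mathbb R^3$, with squared Euclidean cost.*

*In both, the costs depend only on the wiring and the offsets, and $\tilde C_{ij}\ge1/2$ for $i\ne j$. The points form clusters $T_1,\dots,T_s$, and $T_z$ contains a root, also denoted $z$, with $C_{zz}=0$. If the points of $T_z$ have mass $e^{-2t\pi_z}$, there is a balanced $\xi$ with $\|\xi\|_\infty\le1/50$ and $\xi_z=\zeta_z$ at every root.*

*Proof:* It suffices to arrange two properties.

- **(A)** Each cluster has a spanning tree whose edges have the same slack in both directions, at most $1.1$. All other arcs inside a cluster have slack at least $1.1$.
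- **(B)** For $z\ge2$, the least slack from $T_z$ to the earlier clusters equals the least slack in the opposite direction. These common values satisfy $1.1\le\lambda_2\le\dots\le\lambda_s$.

Indeed, (A) gives a return path for every arc inside a cluster. By induction, $T_1\cup\dots\cup T_z$ is strongly connected through arcs of slack at most $\lambda_z$. This gives a return path for every arc between $T_z$ and an earlier cluster.

*Realization (i).* Let $T_z=\{z\}$, $\xi=\zeta$ and $C_{zz}=0$. For $y\in\operatorname{In}(z)$ put

$$C_{yz}=z-E_{zy},\qquad C_{zy}=z+E_{zy}.$$

All other costs are $s+1$. For $y\in\operatorname{In}(z)$ the slacks are

$$\begin{aligned}\sigma_{yz}&=z+\pi_z+\zeta_z-(\zeta_y+E_{zy}-\pi_y),\\ \sigma_{zy}&=z+\pi_z-\zeta_z+(\zeta_y+E_{zy}+\pi_y).\end{aligned} \tag{4.3}$$

By (4.1), the two minima over $y$ agree. They lie within $0.05$ of $z$, and all other slacks exceed $s+0.9$. This proves (B), and (A) is vacuous.

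*Realization (ii).* Put $H=s+1$. We choose lattice positions $p_i\in\mathbb Z^3$ and small displacements $w_i$.

Cluster $T_z$ contains the *bus* $\{(l,Hz,0):0\le l\le3sH\}$, with its root at $l=0$. Give each pair $(z,y)$ with $y\in\operatorname{In}(z)$ its own number $\nu\in\{1,\dots,3s\}$. For this pair, add to $T_z$ the lattice points of the *wire*

$$(H\nu,Hz,0)\to(H\nu,Hz,H)\to(H\nu,Hy,H)\to(H\nu,Hy,z).$$

The tip of the wire is at distance $z$ from its *foot* $(H\nu,Hy,0)$, which lies on bus $y$. The wire point $(H\nu,Hz,1)$ has displacement $(0,0,E_{zy}/4)$. All other displacements are zero.

Source $i$ is $p_i-w_i$ and target $i$ is $p_i+w_i$. Expanding the squares gives $C_{ii}=4|w_i|^2$ and

$$\tilde C_{ij}=|p_i-p_j|^2-|w_i-w_j|^2+2\langle p_j-p_i,w_i+w_j\rangle. \tag{4.4}$$

Set $\xi=\zeta_z$ on bus $z$. On the wire of $(z,y)$, set $\xi=\zeta_z-E_{zy}/2$ at the displaced point and $\xi=\zeta_z-E_{zy}$ beyond it. Since $|w_i|\le1/400$, a pair at distance $D=|p_i-p_j|\ge1$ satisfies $\tilde C_{ij}\ge1/2$ and

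$$|\sigma_{ij}-D^2|\le D/100+0.07. \tag{4.5}$$

The pairs at distance $1$ in a cluster form a spanning tree. On each tree edge, the last term of (4.4) cancels $-\xi_i+\xi_j$, so the slack is symmetric. All other pairs in a cluster have $D\ge\sqrt2$. Now (4.5) gives (A).

Between $T_z$ and the earlier clusters, the tip-foot pairs have the slacks (4.3), with the leading $z$ replaced by $z^2$. Any other such pair without a displaced point has $D^2\ge z^2+1$, and hence slack above $z^2+0.9$. A displaced point is at distance at least $H$ from every other cluster, so by (4.5) its arcs to earlier clusters also have slack above $z^2+0.9$, as do the reverse arcs. The same applies to arcs between $T_z$ and a displaced point of an earlier cluster. This proves (B). □

## 4.5 Hardness of computing the potentials

From now on $h=1/200$. We reduce from the monotone circuit value problem, which is P-complete [7]: evaluate a Boolean circuit of AND and OR gates on a given input. We may assume that each gate has two distinct inputs and that the Boolean circuit is as large as we wish.

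**Lemma 4.3.** *Fix $\delta\in(0,1)$. A monotone Boolean circuit and its input can be converted in logarithmic space to a small circuit with no penalties, offsets in $\{0,\pm h\}$ and values in $[-h,h]$. Its output gate $o$ satisfies $|\zeta_o|\ge(1-\delta/3)h$, and $\zeta_o>0$ exactly when the Boolean output is true.*

*Proof:* Represent true and false inputs by copies of gate 1 shifted by $h$ and $-h$. For values in $[-h,h]$,

$$\operatorname{mid}\{\zeta_y+h,\ \zeta_{y'}+h,\ \zeta_z-h\}=\tfrac12\big(\max(\zeta_y,\zeta_{y'})+\zeta_z\big).$$

Apply this gate $d$ times, first with $z=1$ and afterwards with $z$ equal to the previous result. The final value is $(1-2^{-d})\max(\zeta_y,\zeta_{y'})$, which represents OR. Reversing the offsets replaces the maximum by the minimum and represents AND.

If there are $g$ Boolean gates, then by induction each gets the correct sign and a magnitude of at least $h(1-2^{-d})^g$. Take $d=\lceil\log_2(3g/\delta)\rceil$. □

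**Theorem 4.4.** *Fix $\delta\in(0,1)$. With uniform marginals and $t=n^2$, the following promise problems are P-complete.*

*(a) Given $C\in[0,1]^{n\times n}$ with rational entries of $O(\log n)$ bits, decide whether $\alpha_1-\alpha_2\ge1-\delta$ or $\alpha_1-\alpha_2\le-(1-\delta)$.*

*(b) Given two clouds of $n$ points in $\mathbb Z^3$ with coordinates $O(n)$ and squared Euclidean cost, decide whether $\alpha_1-\alpha_2\ge1$ or $\alpha_1-\alpha_2\le-1$.*

In (a) we always have $|\alpha_1-\alpha_2|\le1$. So it is hard to improve by any constant on the error of the trivial estimate $0$.

*Proof:* For (b), apply realization (ii) to the circuit of Lemma 4.3. Lemma 4.1 shows that $\alpha_o-\alpha_1$ is within $n\ln n/t$ of $\zeta_o$, for every $t\ge10\ln n$.

Multiply all coordinates by 800, which makes them integers. Multiplying the costs by a constant and dividing $t$ by it leaves the plan unchanged and multiplies the potentials by that constant. In the new units, $\alpha_o-\alpha_1$ is therefore within $n\ln n/t<1$ of $800^2\zeta_o$. Renumber the two points.

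For (a), take $r=s^2$ copies of realization (i), and identify the output of each copy with gate 1 of the next. This gives $n=r(s-1)+1$ points. Pairs that share no copy get cost $M=\lceil rh\rceil+s+3$. On the $l$-th copy use $\xi=\zeta+(l-1)\zeta_o$.

Arcs within a copy keep their slacks, which are at most $s+2$, and they keep their return paths. These arcs form a strongly connected graph. Since $\operatorname{osc}(\xi)\le rh+1$, every other arc has slack at least $s+2$. Thus $\xi$ is balanced.

Apply Lemma 4.1 at time $n^2/M\ge10\ln n$, then divide the costs by $M$. At $t=n^2$, the difference of potentials between the two ends of the chain is within $\ln n/n$ of $r\zeta_o/M$. Since $rh/M\to1$, this proves hardness.

For membership in P, every entry of the plan is at least $e^{-2t\|C\|_\infty}/n=2^{-\operatorname{poly}(n)}$. By Lemma 3.1 it suffices to round $K$ to polynomially many bits and scale it to marginal error $2^{-\operatorname{poly}(n)}$. This takes polynomial time [11]. □

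**Corollary 4.5.** *Fix $\kappa\ge1$, and consider uniform marginals, costs as in Theorem 4.4(a), and $t\le n^2$. Unless $\mathrm P=\mathrm{NC}$, no NC algorithm can take the potentials at $t$, with error at most $n^{-\kappa}$ in oscillation, and return the potentials at $2t$ with the same accuracy and number format.*

*Proof:* We have $\alpha_i=-t^{-1}\ln\sum_je^{t(\beta_j-C_{ij})}$ and $\operatorname{osc}(\beta)\le1$. So for small $t$, up to a common constant, $\alpha_i$ is the mean of row $i$ of $C$ plus $O(t)$. The same holds for $\beta$ and the columns.

Start at $t=2^{-l}n^2$, with $l=O(\log n)$ large enough for these means to be accurate. Then $l$ calls to the algorithm solve Theorem 4.4(a) in NC. □

The corollary covers every inner solver that performs polylogarithmically many NC operations. Finite-precision Sinkhorn, momentum and Newton steps are all such operations.

## 4.6 Hardness of scaling a zero-one matrix

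The kernels above have exponentially small entries. We now remove them.

**Theorem 4.6.** *Fix $\delta\in(0,1)$. Let $A\in\{0,1\}^{n\times n}$ have connected support and a doubly stochastic scaling $(U_iA_{ij}V_j)$. It is P-complete to decide whether*

$$U_1/U_2\ge2^{n^{1-\delta}}\qquad\text{or}\qquad U_1/U_2\le2^{-n^{1-\delta}}.$$

*Finding scaling factors with marginal error at most $n^{-2n}$ is also P-hard.*

*Proof:* Start from realization (i) of the circuit in Lemma 4.3. Let $T=s^\kappa$ for a large integer constant $\kappa$, and put $t=200T\ln2$. For $i\ne j$ we have $K_{ij}=2^{-L_{ij}}$, with integers $200T\le L_{ij}=O(sT)$. Let $P=P(t)$ and $X=tx$. By Lemma 4.1, $P_{ii}\ge1/2$, the off-diagonal entries are exponentially small in $T$, and

$$|X_o-X_1-t\zeta_o|\le s\ln s. \tag{4.6}$$

We first build a matrix $A'$ with entries in $\{0,1,2,4\}$. For each ordered pair $i\ne j$, add a chain of new points $k_1,\dots,k_L$, where $L=L_{ij}$, and write $k_0=i$. Set

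$$A'_{k_{l-1}k_l}=1,\qquad A'_{k_lk_{l-1}}=4,\qquad A'_{k_Lj}=2.$$

Diagonal entries are 2 and all other entries are 0. We call $(k_L,j)$ the *closing arc*.

For the analysis, extend $X$ by $X_{k_l}=X_i-l\ln2$, and let $B_{uv}=A'_{uv}e^{X_u-X_v}/6$. This matrix equals $1/3$ on the diagonal and on every chain link, in both directions. By (4.2), its entry on the closing arc lies in $[P_{ij}/3,2P_{ij}/3]$.

We compare $B$ with an explicit doubly stochastic matrix $Q$ of the same support:

1. Put $1/(3s)$ in both directions on the first link of each chain, and $1/3$ on the other links.
2. Add $P_{ij}$ to every arc of the path $k_0\to\dots\to k_L\to j$.
3. Fill the diagonal so that each row sums to 1.

The off-diagonal part is a circulation, so the columns also sum to 1. In the interior of a chain, $|\ln(B_{uv}/Q_{uv})|=O(P_{ij})$, and these terms add up to $o(1)$. The remaining $O(s^2)$ entries contribute $O(\ln s)$ each.

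By Lemma 3.1(b), the logarithms of the row factors of $A'$ differ from $X$ by a vector of oscillation $O(s^2\ln s)$. With (4.6), this shows that $\ln(U_o/U_1)$ has the sign of $\zeta_o$ and magnitude at least $T/4$.

Now replace each entry $q$ of $A'$ by the $4\times4$ zero-one circulant whose first $q$ cyclic diagonals are ones. Repeating each scaling factor four times scales the resulting matrix $A$. Its support is connected, because each diagonal block is connected and so is the support of $A'$. Its size is $n=O(s^{\kappa+3})$, so $T/4\ge n^{1-\delta}$ when $\kappa$ is large. The definition of $A$ uses only the integers $L_{ij}$, so the reduction runs in logarithmic space.

Finally, let $S$ be the doubly stochastic scaling of any matrix $A$ as in the statement. By Birkhoff's theorem, each positive entry of $S$ lies on a permutation within the support. The product of the entries on that permutation is

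$$\prod_iU_iV_i=\exp\sum_{ij}S_{ij}\ln S_{ij}\ge n^{-n}.$$

So all positive entries are at least $n^{-n}$. By Lemma 3.1(a), factors with marginal error $n^{-2n}$ determine $\ln(U_1/U_2)$ up to $o(1)$. This proves the last claim and, with [11], membership in P. □

## 4.7 The evolution of $P_{ij}(t)$

### 4.7.1 Oscillations of full amplitude

A point of small mass has a penalty proportional to $1/t$. A circuit can therefore read the regularization and use it as an input.

**Theorem 4.7.** *For every $k\ge1$ there is an instance with $n=2k+7$ points, all but two of mass 1, with the following property. At $2^k+1$ successive times in an interval $[t_0,2t_0]$, a fixed source sends at least 99% of its mass alternately to two fixed targets. The same happens for two weighted clouds of $O(k^3)$ points in $\mathbb R^3$ with squared Euclidean cost.*

*Proof:* Gates 2 and 4 are copies of gate 1. The points of cluster $T_2$ have mass $e^{-2ht_0}$, and all other points have mass 1. For $t\in[t_0,2t_0]$, the only nonzero penalty is $\pi_2=ht_0/t\in[h/2,h]$.

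Gate 3 has inputs 1 and 2, with offsets $h/2$ and $-h$. By (4.1),

$$\zeta_3-\zeta_4=\frac h4\Big(\frac{2t_0}t-1\Big).$$

Suppose two gates $y,y'$ have values in $[0,h/4]$, and that $\zeta_y-\zeta_{y'}=\ell v$ with $v\in[0,1]$ and a constant $\ell\le h/4$. Add the two gates

$$\begin{aligned}\operatorname{mid}\{\zeta_y+h,\ \zeta_{y'}+\ell/2+h,\ \zeta_1-h\}&=\tfrac12\max(\zeta_y,\zeta_{y'}+\ell/2),\\ \operatorname{mid}\{\zeta_y-h,\ \zeta_{y'}+\ell/2-h,\ \zeta_1+h\}&=\tfrac12\min(\zeta_y,\zeta_{y'}+\ell/2).\end{aligned}$$

Their values lie in $[0,h/4]$, and their difference is $(\ell/4)|2v-1|$. Perform this step $k$ times, starting from gates 3 and 4. The $k$-th iterate of $v\mapsto|2v-1|$ alternates between 1 and 0 at the points $v=j2^{-k}$, $0\le j\le2^k$.

Put $\ell_k=4^{-k-1}h$. End with copies of the last two gates, the second shifted by $\ell_k/2$. The circuit is small and has $s=2k+6$ gates. At $2^k+1$ successive times, $\zeta_{s-1}-\zeta_s$ alternates between $\ell_k/2$ and $-\ell_k/2$.

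Use either realization, whose costs do not depend on $t_0$, and take $t_0$ large. Lemma 4.1 gives $\operatorname{osc}(\beta)\le0.1$ and, at the selected times,

$$\ln(V_{s-1}/V_s)=\mp\,t\ell_k/2+O(n\ln n). \tag{4.7}$$

Add a point 0 whose costs to the roots $s-1$ and $s$ are equal, and whose costs to all other old targets are larger by at least 1. In $\mathbb R^3$, place it at $(0,H(s-\frac12),0)$. Let its mass $m_0$ tend to zero. At each selected time, the old scaling factors converge by Lemma 3.1(a), and $V_0\to0$. Therefore

$$P_{0j}/m_0\ \longrightarrow\ K_{0j}V_j\Big/\sum_{j'\ne0}K_{0j'}V_{j'}.$$

By (4.7), for large $t_0$ this limit puts more than 99% of the mass alternately on $s-1$ and $s$. A sufficiently small $m_0$ works at all the finitely many times. □

The theorem also restricts methods that track the path. Given any tolerance $R$, choose $t_0$ so that (4.7) exceeds $R$ in absolute value. A polynomial of degree $D$ can match at most $D+1$ alternating signs. Hence a piecewise polynomial curve of degree $D$ that stays within oscillation $R$ of $\ln V(t)$ on $[t_0,2t_0]$ needs at least $2^k/(D+1)$ pieces.

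### 4.7.2 Oscillations with uniform marginals

Small masses are not needed for an exponential number of oscillations. Here we use the smooth form of the gate. Normalize $V_1=1$.

**Lemma 4.8.** *Take an instance with uniform marginals, a nonempty set $Y$ of its points, and $\theta\in\mathbb R$. Add a point $z$ of mass 1 with $C_{zz}=0$, $C_{z1}=\Lambda$, and $C_{yz}=\Lambda-2\theta$ for $y\in Y$. Let all other new costs be $2\Lambda$. For fixed $t$, as $\Lambda\to\infty$, the old scaling factors converge to their previous values and*

$$U_z\to e^{\theta t}\Big(\sum_{y\in Y}U_y\Big)^{1/2}. \tag{4.8}$$

*Proof:* For old points $i,j$ we have $P_{iz}P_{zj}=P_{ij}P_{zz}K_{iz}K_{zj}/K_{ij}\to0$. Summing over $i$ and $j$ gives $(1-P_{zz})^2\to0$. So $U_zV_z\to1$, and the old factors converge by Lemma 3.1(a). The inflow and outflow of $z$ agree:

$$V_z\sum_{i\ne z}U_iK_{iz}=U_z\sum_{j\ne z}K_{zj}V_j.$$

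Hence $U_z/V_z\to e^{2\theta t}\sum_{y\in Y}U_y$. □

**Theorem 4.9.** *For every $k\ge0$ there is a cost matrix with $n=8k+8$ such that, with uniform marginals, one entry of $P(t)$ crosses the value $1/2$ at least $2^k$ times.*

*Proof:* Start with one point and $U_1=1$. We design functions of $t$ by treating (4.8) as an exact gate. By Lemma 4.8 and induction, they can be realized as row factors to any accuracy at any finite set of times.

Five gates provide a second copy of 1, two copies of $A=e^t$, and two copies of $B=\sqrt2$. The difference $A-B$ changes sign once.

Given two copies each of $A$ and $B$, use four gates to compute $\sqrt{2A}$, $\sqrt{2B}$ and two copies of $\sqrt{A+B}$. Four more gates give two copies each of

$$A^+=e^{\theta t}\big(\sqrt{2A}+\sqrt{2B}\big)^{1/2},\qquad B^+=\big(2\sqrt{A+B}\big)^{1/2}.$$

We have $\sqrt{2A}+\sqrt{2B}\le2\sqrt{A+B}$, with equality only when $A=B$. Suppose $A-B$ has alternating nonzero signs at $r+1$ times. For small $\theta>0$, $A^+<B^+$ at all those times. Between any two consecutive ones there is a zero of $A-B$, and there $A^+>B^+$. Thus $A^+-B^+$ alternates at $2r+1$ times.

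After $k$ rounds we obtain an instance with $8k+6$ points, including two points $y,y'$ such that $U_y-U_{y'}$ alternates in sign at $2^k+1$ times.

To make this visible in an entry, add points $z,z'$ with zero costs in their $2\times2$ block. Set $C_{yz}=C_{y'z'}=C_{z'1}=\Lambda$, and let all other new costs be $2\Lambda$. Let $f,f'$ be the masses that columns $z,z'$ receive from old rows. Let $g,g'$ be the masses that rows $z,z'$ send to old columns. Then $f+f'=g+g'$.

As in Lemma 4.8, this total tends to zero as $\Lambda\to\infty$, and the old factors converge. The new block of $P$ has rank one, so $U_z/U_{z'}\to1$ and $V_z/V_{z'}\to1$. It follows that $f/f'\to U_y/U_{y'}$ and $g/g'\to0$. Rank one also gives $P_{zz}=(1-f)(1-g)/(2-f-f')$, that is,

$$2P_{zz}-1=\frac{f'-f-2g(1-f)}{2-f-f'}.$$

Since $g=o(f+f')$, for large $\Lambda$ this has the sign of $U_{y'}-U_y$ at all the selected times. □

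# 5 Uniform marginals: two sharp bounds

We now determine the correct forms of statements 2 and 3 of Section 3.2. Throughout this section $m=\mathbf 1$ and $n\ge2$.

## 5.1 The threshold of no return

**Theorem 5.1.** *For every cost matrix and all $0<t\le t'$,*

$$P_{ij}(t')\le\big(e^nP_{ij}(t)\big)^{t'/t}\qquad\text{and}\qquad\operatorname{osc}\big(\alpha(t')-\alpha(t)\big)\le n/t.$$

*In particular, an entry below $e^{-n}$ is bounded from then on by a decaying exponential. Conversely, for every $n$ there is an instance in which an entry falls below $2^{2-n}$ and later converges to 1.*

*Proof:* Write $P=P(t)$, $Q=P(t')$ and $q=t/t'\le1$. Put $a=t(\alpha(t)-\alpha(t'))$ and $b=t(\beta(t')-\beta(t))$, so that

$$P_{ij}=Q_{ij}^{\,q}\,e^{a_i-b_j}. \tag{5.1}$$

Fix $\theta\in[\min a,\max b)$, and define $I,J$ as in Section 3.4. The set $I\times J^c$ is nonempty. Let $v\in(0,1]$ be the largest entry of $Q$ on it. We claim that

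$$P(I,J^c)\ge v^q. \tag{5.2}$$

Let $N=|J|-|I|$. By (3.3), $P(I^c,J)=N+P(I,J^c)$, and the same holds for $Q$. If $N\le-1$, then $P(I,J^c)\ge1$ and (5.2) holds.

If $N\ge0$, the entries of $Q$ on $I^c\times J$ lie in $[0,1]$ and add up to at least $N+v$. Lower them until their sum is exactly $N+v$. On this slice of the cube, the concave sum of $q$-th powers is smallest at a vertex. A vertex has $N$ coordinates equal to 1, one more equal to $v$, and the rest zero. Since $P_{ij}\ge Q_{ij}^q$ on $I^c\times J$, we get $P(I^c,J)\ge N+v^q$. This proves (5.2).

Now define, for all real $\theta$,

$$F(\theta)=\sum_{i:\,a_i\le\theta}e^{a_i-\theta},\qquad G(\theta)=\sum_{j:\,b_j>\theta}e^{\theta-b_j}.$$

By (5.1), $P(I,J^c)\le v^qF(\theta)G(\theta)$. Hence $FG\ge1$, and so $F+G\ge2$, on $[\min a,\max b)$. Each of $F$ and $G$ has integral $n$ over the real line. Therefore $\max b-\min a\le n$, and (5.1) gives the first inequality.

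Every row and every column contains an entry with $Q_{ij}\ge P_{ij}$. At such an entry $a_i\le b_j$. Thus all coordinates of $a$ and $b$ lie in $[\min a,\max b]$, which gives the second inequality.

For the converse we use the Hessenberg pattern, a classical test case for scaling [16]. Let $C_{ij}=0$ if $j\le i+1$, and $C_{ij}=1$ otherwise. Put $2^{j-i-2}$ on the entries of zero cost, and then double the first column and the last row. Summing geometric series shows that this matrix is doubly stochastic.

It has product form on the zero-cost entries, so it is the optimal plan of maximum entropy, and hence the limit of $P(t)$ [4]. Its entry $(n,1)$ equals $2^{1-n}$. Choose $t$ with $P_{n1}(t)<2^{2-n}$.

Now lower $C_{n1}$ slightly, so that this inequality still holds at time $t$. The permutation $i\mapsto i+1$, $n\mapsto1$ has negative cost, so every optimal permutation uses $(n,1)$. Therefore $P_{n1}(t')\to1$ as $t'\to\infty$. □

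## 5.2 The size of a proximal step

**Theorem 5.2.** *For costs in $[0,1]$, the quantity (3.2) satisfies*

$$R_t\le\min\Big\{2t+1,\ 1+\frac{4n\ln n}{t+1}\Big\}.$$

*For every $t\ge20\ln n$, some instance with at most $n$ points and costs in $[0,1]$ has*

$$R_t\ge\tfrac16\min\{t,\ n/t\}-5.$$

*Proof:* The bound $2t+1$ follows from $\operatorname{osc}(\alpha)\le1$.

For the other upper bound, fix a normalization of the potentials. They are smooth in $t$ by the implicit function theorem. With $a=t^2\dot\alpha$ and $b=-t^2\dot\beta$, differentiating (3.1) gives

$$t\dot P_{ij}=P_{ij}(\ln P_{ij}+a_i-b_j).$$

Take a gap of length $g$, and put $p=P(I,J^c)$ and $p'=P(I^c,J)$. Then $p+p'>0$, and $p-p'$ is an integer. Since $\dot P$ has zero marginals, (3.3) gives

$$g(p+p')\le\sum_{I\times J^c}P_{ij}\ln P_{ij}-\sum_{I^c\times J}P_{ij}\ln P_{ij}\le p\ln\min(p,1)+p'\ln\frac{n^2}{p'}.$$

If $p'\ge1$ or $p=p'$, the right side is at most $2p'\ln n$. Otherwise $p\ge1$, and the right side is at most $2p'\ln n+1/e$. In all cases $g\le2\ln n$. Thus $\operatorname{osc}(\dot\alpha)\le4n\ln n/t^2$, and

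$$R_t\le\operatorname{osc}(\alpha(t+1))+t\operatorname{osc}(\alpha(t+1)-\alpha(t))\le1+\frac{4n\ln n}{t+1}.$$

For the lower bound, let $\ell=\lfloor\min(n/2,t^2)\rfloor$ and $c=\ln2/t$. Divide a $2\ell\times2\ell$ cost matrix into $2\times2$ blocks. Blocks $(l,l)$ and $(l,l+1)$ have cost 0 on their diagonals. Blocks $(l+1,l)$ have cost $c$ in all four entries. All other costs are 1.

By symmetry, it suffices to scale the $\ell\times\ell$ matrix of block row sums of the kernel. At time $\tau\in\{t,t+1\}$, multiply its entry $(l,l')$ by $e^{X_l-X_{l'}}$, where $X_l=lc(\tau-t)/2$. The result is $S+W$. Here $S$ is symmetric and tridiagonal, with unit diagonal and adjacent entries in $[1/2,1]$, and

$$0\le W_{ll'}\le2e^{-t+\ell c/2}\le2e^{-t/2}.$$

The symmetric scaling factors $d_l$ of $S$ satisfy $d_l^2\le1\le3d_l$. Applied to $S+W$, they give tridiagonal entries of size at least $1/18$ and marginal error at most $4\ell^2e^{-t/2}$. By Lemma 3.1(a), the remaining correction has oscillation at most $288\ell^3e^{-t/2}\le1$.

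So at both times, $\tau\alpha(\tau)$ is within oscillation $1+\ln3$ of $X$. Hence $R_t\ge(\ell-1)c/2-2(1+\ln3)$, which implies the claim. □

In the worst case, the steps grow until $t$ is about $\sqrt n$ and then shrink. For uniform marginals, the bound $R_t=O(1)$ sought in [15] holds without further assumptions once $t\ge n\ln n$.

# 6 Conclusion

The entropic path can carry out general computation. Its potentials are P-complete to approximate for unit masses in three dimensions, and so are the scaling factors of a zero-one matrix. The unregularized problem with the same data is in randomized NC. Unless $\mathrm P=\mathrm{NC}$, no annealing schedule or warm start computes the potentials in polylogarithmic parallel time on all instances.

The three statements left open in [15] are also settled. An entry can oscillate exponentially many times. For uniform marginals, the threshold of no return lies between $e^{-n}$ and $2^{2-n}$, and the largest proximal step has size $\sqrt n$ up to a logarithmic factor.

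These results have two limits. First, the hardness concerns the potentials, or equivalently the logarithms of the entries. It does not apply to approximating the cost or the plan with inverse polynomial additive error. Second, the oscillating examples use extreme scales: very small masses in Theorem 4.7, and very small amplitudes in Theorem 4.9.

Two questions remain open. One is whether Theorem 4.4(b) holds in the plane, where our wires cannot cross. The other is whether a small random perturbation of the costs makes the expected number of oscillations polynomial.
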